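\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Assumptions}{Assumptions}
\newcommand{\Pp}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathcal W}
\newcommand{\lr}{\underline r}

\title{\bf Two time scales identify cure models with dependent censoring and an unknown copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cancer registry, the time $T$ to death from the disease is censored by the time $C$ to death from other causes. The two times may be dependent, and some patients are cured. Existing results identify the dependence through parametric families, regression structure or exclusion restrictions. We show that the age at diagnosis can take the place of these. The disease starts at diagnosis, whereas other-cause mortality runs on attained age, so cohorts diagnosed at different ages are one population truncated at different points. In the resulting model the copula and the censoring hazard are unknown, and the incidence and latency are arbitrary functions of the covariates. We prove that the joint law of $(T,C)$, and with it the cure fraction, is identified under a coverage condition on the observable law. For a broad class of copulas this condition is also necessary, and we find the sharp identified set when it fails, together with all testable implications of the model. Finally, a recursive estimator attains the rate that is minimax optimal when $T$ is not censored at all.
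\end{abstract}

\section{Introduction}

Long-term studies of cancer ask what proportion of patients is cured and how long the others survive. Both questions concern a time $T$ that is often hidden by \textit{dependent censoring}, because frail patients are more exposed both to their cancer and to other causes of death. The law of $T$ is then not identified (Tsiatis, 1975), and the bounds of Peterson (1976) are usually wide.

Three remedies are available. The first fixes the copula of $(T,C)$ in advance (Zheng and Klein, 1995; Rivest and Wells, 2001). This is also the approach taken for net survival, where the copula is either that of independence (Pohar Perme et al., 2012) or another known one (Adatorwovor et al., 2022; Laverny et al., 2025). The second restricts the margins, by parametric or Cox models (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024) or by an index structure for both risks (Heckman and Honor\'e, 1989; Abbring and van den Berg, 2003; Lee, 2006; Lee and Lewbel, 2013). The third uses covariates that are excluded from one risk. These identify the parameter of an Archimedean family (Hiabu et al., 2025; Akhmedov, 2026) and, by a recent result of Tedesco (2026), its whole generator. For a general copula, Shih et al. (2026) obtain ratios of covariate effects, but not the margins.

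A \textit{cure fraction} makes the problem harder. Delhelle and Van Keilegom (2025) identified a fully parametric mixture cure model with dependent censoring. Delhelle, El Ghouch and Van Keilegom (2026) added covariates and administrative censoring, and observed that covariates allow weaker identification conditions. They analysed ovarian cancer data, with age and stage as covariates and death from other causes as the dependent censoring. Their work leaves open whether such data determine the cure fraction and the dependence, or whether the parametric families do.

In this paper we answer the question by using a feature of those data that a regression model ignores. Age is more than a covariate: it is the \textit{time scale} of the censoring. We assume that patients come from one latent population and are sampled on condition of being alive at diagnosis. We assume no copula family, no regression model for $T$, no exclusion of a covariate from either margin, and no life table. The results are as follows.
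\begin{enumerate}[label=(\roman*)]
\item The joint survival function of $(T,C)$ solves a scalar differential equation whose right-hand side is observed on an explicit region. It is identified whenever the solution stays in that region (Theorem \ref{Ident}). Under unlimited follow-up, the cure fraction and the entire joint law are identified as soon as the cure fraction is at least an observable threshold (Corollary \ref{Cure}).
\item If the conditional censoring hazard is bounded, we describe all observable laws of the model and the sharp identified sets. The condition in (i) turns out to be necessary (Theorem \ref{Sharp}). It is not needed for analytic copulas, nor for Archimedean copulas that vary freely with the covariates (Theorem \ref{NoCov}).
\item The unknown dependence costs nothing in the rate of estimation (Theorem \ref{Rate}).
\end{enumerate}

Several ingredients are borrowed. Comparing cohorts on the Lexis diagram is classical (Keiding, 1990), and van den Berg et al. (2020) use it to identify policy effects on durations. Reading a marginal hazard at duration zero goes back at least to Heckman and Honor\'e (1989). Matching latent ranks across groups is familiar from nonseparable models (Torgovitsky, 2015), and Koltchinskii et al. (2007) estimate integral curves of noisy vector fields. To our knowledge, it has not been shown before that two time scales identify an unrestricted copula together with an unrestricted regression of $T$.

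Section \ref{sMod} introduces the model, and Section \ref{sId} treats its identifiability and estimation. Section \ref{sEx} works out an example and Section \ref{sDisc} discusses the limitations. All proofs are in the Appendix.

\section{The model}\label{sMod}

Let $Z\in[0,\omega)$ be the age at diagnosis, counted from the youngest eligible age, with $\omega\le\infty$. Let $X$ be a stratum, such as the stage, taking one or finitely many values. The pair $(Z,X)$ has a positive density $f_x(z)$. Any further covariates can be conditioned on, and may then affect every part of the model, including the copula.

The survival time $T\in(0,\infty]$ and the dependent censoring time $C$ are counted from diagnosis. The administrative censoring time $A$ is continuous and independent of $(T,C,Z,X)$. Its survival function is $G$ and the endpoint of its support is $\ell\le\infty$. Follow-up also stops at age $\omega$. We observe $(Z,X)$ and
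\[
Y=\min(T,C,A,\omega-Z),\qquad \Delta_T=\one(Y=T),\qquad \Delta_C=\one(Y=C).
\]
The observation window is $\W=\{(t,z):0\le t<\ell,\ z\ge0,\ z+t<\omega\}$. As in any mixture cure model, we write
\[
S_T(t|z,x)=\Pp(T>t|z,x)=1-\pi(z,x)+\pi(z,x)S_U(t|z,x),
\]
with incidence $\pi$ and latency $S_U$.

Each individual has two latent ranks $(V_1,V_2)$, distributed according to a copula $K$. The first describes the prognosis and the second determines the age $D=w_x^{-1}(V_2)$ at death from other causes. A patient diagnosed at age $z$ is drawn conditionally on $D>z$. This patient has $C=D-z$, and has $T>t$ exactly when $V_1<u(t|z,x)$. The model is therefore
\begin{equation}\label{model}
\Pp(T>t,\,C>c\,|\,z,x)=\frac{K\{u(t|z,x),\,w_x(z+c)\}}{w_x(z)},\qquad (t,z)\in\W,\ z+c<\omega .
\end{equation}
The functions $K$, $u$ and $w_x$ are all unknown.

\begin{Assumptions}\
\begin{enumerate}[label=A\arabic*.]
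\item $w_x=e^{-M_x}$, where $M_x(a)=\int_0^a\mu_x$ and $\mu_x$ is positive and continuous on $[0,\omega)$.
\item $u(t|z,x)$ is positive and continuous on $\W$ and nonincreasing in $t$, with $u(0|z,x)=1$.
\item $K(u,v)=\int_0^vK_2(u,v')\,dv'$, where each $K_2(\cdot,v)$ is a continuous distribution function on $[0,1]$ vanishing at $0$. For $v>0$, $K(\cdot,v)$ is strictly increasing.
\end{enumerate}
\end{Assumptions}

Every copula with an almost everywhere positive density satisfies A3. Since $u\mapsto K(u,v)/v$ is a homeomorphism of $[0,1]$, the function $S_T$ is restricted only by positivity and continuity. The substantive assumption is that one copula $K$ serves all cohorts. It combines quasi-independent truncation (Tsai, 1990) with rank similarity (Chernozhukov and Hansen, 2005). The copula of $(T,C)$ given $(z,x)$ is a truncation of $K$, and generally varies with age and stratum.

As an illustration, independence gives the usual model for net survival, $S_T(t|z,x)\,w_x(z+c)/w_x(z)$. More generally, let $(W_1,W_2)$ be positive frailties with any joint law and with Laplace transform $\mathcal L$. Let them multiply an arbitrary cumulative hazard $\Lambda(t|z,x)$ of $T$ and a cumulative hazard $N_x(a)$ on the age scale. Among individuals alive at age $z$, the joint survival function is $\mathcal L\{\Lambda(t|z,x),N_x(z+c)\}/\mathcal L\{0,N_x(z)\}$. This is of the form \eqref{model}, and there is a cure fraction when $\Lambda$ is bounded in $t$.

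\section{Identifiability and estimation}\label{sId}

\subsection{Identifiability of the model}

Let $S(t|z,x)=\Pp(T\wedge C>t|z,x)$, and let $q(t|z,x)$ be the density of $t\mapsto\Pp(C\le t,C<T|z,x)$. Because $A$ is independent, the law of the data is equivalent to $f$, $G$ and the pair $(S,q)$ on $\W$. A quantity is \textit{identified} if it has the same value in every model satisfying A1--A3 with the same $(S,q)$. With $S_C(t|z,x)=w_x(z+t)/w_x(z)$, we have
\begin{equation}\label{obs}
S=\frac{K\{u(t|z,x),w_x(z+t)\}}{w_x(z)},\qquad q=K_2\{u(t|z,x),w_x(z+t)\}\,\mu_x(z+t)\,S_C .
\end{equation}
In particular $q(0|z,x)=\mu_x(z)$. The relative survival $R$ and its companion $H$ are
\[
R(t|z,x)=\frac{S}{S_C}=\Pp(T>t|C>t,z,x),\qquad H(t|z,x)=\frac{q}{\mu_x(z+t)S_C}=\Pp(T>t|C=t,z,x).
\]
We measure age by the \textit{level} $s=M_x(a)$, and write $s_t=M_x(z+t)$ when the cohort $(z,x)$ is fixed. Define $p_u$ and $k$ by
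\[
p_u(s)=e^sK(u,e^{-s}),\qquad k\{p_u(s),s\}=K_2(u,e^{-s}).
\]
Each $k(\cdot,s)$ is a continuous distribution function on $[0,1]$. It compares the prognosis of those dying at level $s$ with that of the survivors, like the time-dependent ROC curves of Heagerty and Zheng (2005). The argument rests on three identities:
\begin{gather}
\Pp(T>t|C>c,z,x)=p_{u(t|z,x)}(s_c),\label{target}\\
p_u'(s)=p_u(s)-k\{p_u(s),s\}\quad\text{for almost all }s,\label{ode}\\
H(t|z,x)=k\{R(t|z,x),s_t\}.\label{graph}
\end{gather}
By \eqref{target}, the data reveal the curve $p_{u(t|z,x)}$ at the single level $s_t$, where it equals $R(t|z,x)$. We need it at $s_0$, where it equals $S_T(t|z,x)$. Equation \eqref{ode} connects the two levels, and by \eqref{graph} the \textit{other} cohorts reveal its right-hand side. They do so down to
\[
\lr(s)=\inf\{R(t'|z',x'):(t',z')\in\W,\ M_{x'}(z'+t')=s\},
\]
the lowest relative survival among cohorts followed at level $s$, with $\inf\emptyset=1$. We say that $(t,c,z,x)$ is \textit{covered} if
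\begin{equation}\label{cover}
p_{u(t|z,x)}(s)\ge\lr(s)\quad\text{for almost all $s$ between $s_c$ and $s_t$.}
\end{equation}

\begin{Theorem}[Identification]\label{Ident}
Assume A1--A3.
\begin{enumerate}[label=\alph*.]
\item The functions $\mu_x$, $R$ and $\lr$ are identified. For almost all $s$, so is $k(\cdot,s)$ on $[\lr(s),1]$.
\item Let $(t,z)\in\W$ and $z+c<\omega$. The equation $p'=p-k(p,s)$ has exactly one solution $p$ with $p(s_t)=R(t|z,x)$, and
\[
\Pp(T>t,C>c|z,x)=S_C(c|z,x)\,p(s_c).
\]
If $(t,c,z,x)$ is covered, this probability is identified.
\end{enumerate}
\end{Theorem}

Solutions are understood to be absolutely continuous with values in $[0,1]$. Coverage is a property of the observable law: it says that the solution does not leave the region where the equation is known. Taking $c=0$ gives $S_T(t|z,x)$, which is the cure fraction when $t$ exceeds the cure threshold. With unlimited follow-up no cure threshold is needed, and coverage reduces to one inequality.

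\begin{Corollary}[Cure fraction]\label{Cure}
Assume A1--A3, $\ell=\omega=\infty$ and $M_{x'}(\infty)=\infty$ for all $x'$. Then $\Pp(T>t,C>c|z,x)$ is identified for every $c$ and every $t$ with $S_T(t|z,x)\ge\lr\{M_x(z)\}$. In particular, if
\begin{equation}\label{cure}
1-\pi(z,x)\ \ge\ \lr\{M_x(z)\},
\end{equation}
then the incidence, the latency and the entire joint law of $(T,C)$ given $(z,x)$ are identified.
\end{Corollary}

Condition \eqref{cure} asks for one cohort whose relative survival, on reaching the level at which ours is diagnosed, has fallen to our cure fraction. Here cure helps, because it keeps $S_T$ out of the region that the data cannot reach.

We now show that nothing more can be learned. For $L\ge1$, let $\mathcal K_L$ consist of the copulas satisfying A3 for which every $k(\cdot,s)$ is $L$-Lipschitz. For smooth $K$, this means that the hazard of $D$ given $V_1$ is at most $L$ times its marginal hazard. Thus $\mathcal K_1$ contains only independence, and a copula with density between $m$ and $m'$ lies in $\mathcal K_{m'/m}$. Put
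\[
k^+(p,s)=\min\big[k\{p\vee\lr(s),s\},\,Lp\big],\qquad
k^-(p,s)=\big[k\{p\vee\lr(s),s\}-L\{\lr(s)-p\}_+\big]_+ .
\]
Both functions are identified. Let $\mathcal P_s$ be the set of pairs $(R,H)$ of the cohorts followed at level $s$, together with $(0,0)$ and $(1,1)$.

\begin{Theorem}[Testable implications and sharp bounds]\label{Sharp}\
\begin{enumerate}[label=\alph*.]
\item Consider any conditional law of $(T,C)$ without ties such that $S$ and $q$ are continuous on $\W$, $S>0$, $S(0|z,x)=1$ and $q(0|z,x)>0$. Define $\mu_x=q(0|\cdot,x)$, and from it $R$, $H$ and $\mathcal P_s$. Then $(S,q)$ is generated by a model satisfying A1--A3 with $K\in\mathcal K_L$ if and only if $R\le1$ and, for almost all $s$,
\begin{equation}\label{test}
y-y'\le L(r-r')_+\quad\text{for all }(r,y),(r',y')\in\mathcal P_s .
\end{equation}
\item Assume A1--A3 and $K\in\mathcal K_L$, and let $(t,z)\in\W$ and $z+c<\omega$. Let $p^\pm$ solve $p'=p-k^\pm(p,s)$ with $p^\pm(s_t)=R(t|z,x)$. Over all models with the same $(S,q)$ and copula in $\mathcal K_L$, the values of $\Pp(T>t|C>c,z,x)$ form exactly the closed interval with endpoints $p^-(s_c)$ and $p^+(s_c)$. For $c\le t$ its length is at most
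\[
Le^{(L-1)(s_t-s_c)}\int_{s_c}^{s_t}\{\lr(s)-p_{u(t|z,x)}(s)\}_+\,ds .
\]
\item Assume A1--A3, and that $K$ has a positive density and lies in some $\mathcal K_L$. Then $\Pp(T>t,C>c|z,x)$ is identified if and only if \eqref{cover} holds. In the setting of Corollary \ref{Cure}, a positive cure fraction is identified if and only if \eqref{cure} holds.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The model can be refuted, since \eqref{test} requires all cohorts at a given level to lie on one increasing curve. Independence is the special case $H=R$, so it can be refuted too. The recorded cause of death is essential. If $R$ is nonincreasing in $t$, then the independence model with $u=R$ has the same $S$ and the same $w_x$, so all-cause survival and a life table cannot distinguish it from the truth.
\end{Remark}

Coverage can be traded for structure on the copula. Part a below includes the frailty models of Section \ref{sMod} and the Frank, Gumbel, Joe, Gaussian and rotated Clayton families, without the family being known. Part b drops the common copula and keeps only the age scale of the censoring.

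\begin{Theorem}[Identification without coverage]\label{NoCov}\
\begin{enumerate}[label=\alph*.]
\item Assume A1--A3 and that $R<1$ somewhere. Among models whose copula is real analytic with positive density on $(0,1)^2$, both $K$ and $u$ are identified, and hence so is \eqref{model}.
\item Replace \eqref{model} by
\[
\varphi_{z,x}\{\Pp(T>t,C>c|z,x)\}=\varphi_{z,x}\{S_T(t|z,x)\}+\varphi_{z,x}\{w_x(z+c)/w_x(z)\}.
\]
Assume A1, and that $S_T(\cdot|z,x)$ is continuous, equals $1$ at $0$ and lies in $(0,1)$ for $t>0$. Let each $\varphi_{z,x}$ be a strict Archimedean generator, continuously differentiable on $(0,1]$ with $\varphi_{z,x}'(1)<0$, and depending arbitrarily on $(z,x)$. Within this class, for almost all $z$, $S_T(\cdot|z,x)$ is identified on the window and $\varphi_{z,x}$ is identified up to scale on the range of $S(\cdot|z,x)$ there.
\end{enumerate}
\end{Theorem}

\subsection{Estimation}

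Fix a target $\theta=S_T(t_0|z_0,x_0)$, and a reference stratum $x_1$ that may equal $x_0$. Let $u_0=u(t_0|z_0,x_0)$, and define ages $a_0,a_1$ by $M_{x_1}(a_j)=M_{x_0}(z_0+jt_0)$. For attained age $a$, put
\[
\lambda(z,a)=\frac{q(a-z|z,x_1)}{S(a-z|z,x_1)},\qquad B(z,a)=M_{x_1}(z)-\log S(a-z|z,x_1),
\]
and $b(a)=-\log K\{u_0,w_{x_1}(a)\}$. The cohort $\zeta(a)$ that solves $B\{\zeta(a),a\}=b(a)$ reaches rank $u_0$ exactly at age $a$. By \eqref{obs},
\begin{equation}\label{b}
b'(a)=\lambda\{\zeta(a),a\},\qquad b(a_1)=M_{x_0}(z_0)-\log S(t_0|z_0,x_0),\qquad \theta=e^{M_{x_0}(z_0)-b(a_0)} .
\end{equation}
Hence $\theta=S(t_0|z_0,x_0)\exp\int_{a_0}^{a_1}\lambda\{\zeta(a),a\}\,da$. This is the relative survival formula, with the life table replaced by the other-cause hazard of rank-matched cohorts.

Fix constants $\beta\ge1$, $0<m_1<m_2$ and $0<d_1<d_2\le\bar t<\ell$ with $t_0\le\bar t$. Fix an interval $I=[\underline a,\bar a]$ with $\underline a\ge d_2$, and $\bar z$ with $\max(\bar a,z_0+t_0,\bar t)<\bar z<\omega$. Let $\mathcal M$ be the class of models that satisfy A1--A3 and the following conditions.

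\begin{Assumptions}\
\begin{enumerate}[label=A\arabic*.,start=4]
\item On $\mathcal D=\{(t,z):0\le t\le\bar t,\ z\ge0,\ z+t\le\bar z\}$ and for $x\in\{x_0,x_1\}$, the functions $f_x$, $S$ and $q$ are at least $m_1$ and have $\beta$-H\"older norm at most $m_2$. Also $G(\bar t)\ge m_1$.
\item $a_0,a_1\in I$. For each $a\in I$ there is a matching cohort $\zeta(a)\in J_a=[a-d_2,a-d_1]$, and $B(z,a)-B(z',a)\ge m_1(z'-z)$ for $z<z'$ in $J_a$.
\end{enumerate}
\end{Assumptions}

The H\"older norm controls the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older constant, with exponent $\beta+1-\lceil\beta\rceil$, of the highest ones. Assumption A5 is a quantitative form of coverage.

Take three independent samples of size $n$ and set $h=n^{-1/(2\beta+1)}$. Let $\kappa$ be a bounded kernel on $[0,1]$ with $\int\kappa=1$ and $\int y^j\kappa(y)\,dy=0$ for integers $1\le j<\beta$. Write $\kappa_h=\kappa(\cdot/h)/h$, and $|\cdot|$ for the Lebesgue measure of a set.

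\textit{First sample.} Let $\hat G$ be the Kaplan--Meier estimator of $G$. Estimate $g_x(t,z)=G(t)f_x(z)$ by
\[
\hat g_x(t,z)=\max\Big\{m_1^2,\ \frac{\hat G(t)}n\sum_i\one(X_i=x)\kappa_h(Z_i-z)\Big\}.
\]
Let $\hat S(t|z,x)$ be the projection on $[m_1,1]$ of $n^{-1}\sum_i\one(X_i=x,Y_i>t)\kappa_h(Z_i-z)/\hat g_x(t,z)$. Put $\hat\rho(z,a)=\hat g_{x_1}(a-z,z)\hat S(a-z|z,x_1)$, which estimates the corresponding product $\rho(z,a)$.

\textit{Second sample.} Put
\[
\hat M_x(z)=\frac1n\sum_i\frac{\Delta_{Ci}\one(X_i=x,Z_i\le z)\,\kappa_h(Y_i)}{\hat g_x(Y_i,Z_i)},
\]
and define $\hat B$ from $\hat M$ and $\hat S$. Let $\hat a_j=\underline a+|\{a\in I:\hat M_{x_1}(a)<\hat M_{x_0}(z_0+jt_0)\}|$, and replace $\hat a_0$ by $\hat a_0\wedge\hat a_1$.

\textit{Third sample.} Let $E_i=Z_i+Y_i$ if $\Delta_{Ci}=1$ and $X_i=x_1$, and let $E_i=0$ otherwise. For $a\in[\underline a,\hat a_1]$, define
\begin{align*}
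\hat b(a)&=\hat M_{x_0}(z_0)-\log\hat S(t_0|z_0,x_0)-\frac1n\sum_{i:\,a<E_i\le\hat a_1}\frac{\kappa_h\{Z_i-\hat\zeta(E_i)\}}{\hat\rho(Z_i,E_i)},\\
\hat\zeta(a)&=a-d_2+|\{z\in J_a:\hat B(z,a)>\hat b(a)\}| .
\end{align*}
This is an explicit recursion through the other-cause deaths, from the oldest to the youngest. The estimator is $\hat\theta=\min[1,\exp\{\hat M_{x_0}(z_0)-\hat b(\hat a_0)\}]$.

\begin{Theorem}[Minimax rate]\label{Rate}\
\begin{enumerate}[label=\alph*.]
\item $\sup_{\mathcal M}\E(\hat\theta-\theta)^2=O\big(n^{-2\beta/(2\beta+1)}\big)$.
\item Suppose that some model with independent censoring satisfies A4--A5 with constants $(2m_1,m_2/2)$, and with each $\zeta(a)$ interior to $J_a$. Then every estimator has maximal risk over $\mathcal M$ of order at least $n^{-2\beta/(2\beta+1)}$, even if both $T$ and $C$ are observed.
\end{enumerate}
\end{Theorem}

For suitable constants, the hypothesis of part b holds with $x_0=x_1$, $u=e^{-t}$, $\mu=1$ and $d_1<t_0<d_2$, since then $\zeta(a)=a-t_0$. When $t_0$ exceeds the cure threshold of the target cohort, $\hat\theta$ estimates the cure fraction.

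\section{An explicit illustration}\label{sEx}

Take the Clayton copula $K(u,v)=uv/(u+v-uv)$, which arises from a shared exponential frailty. Then $k(p,s)=p^2$, and \eqref{ode} is the logistic equation. The odds of $R(t)$ therefore equal the odds of $S_T(t)$ divided by $S_C(t)$.

Suppose that there is one stratum, that $\mu$ is constant with $S_C(t_0)=1/2$, and that $\ell=\omega=\infty$. Let $R(t)=1-3t/(7t_0)$ on $[0,t_0]$ at every age, and let $t_0$ be the cure threshold. The cure fraction is $2/5$, whereas relative survival at $t_0$ is $4/7\approx0.57$.

For a cohort with $z\ge t_0$ we have $\lr=4/7$ at all the relevant levels, so \eqref{cure} fails. With $L=2$ and $p\le4/7$, we find $k^+=\min(16/49,2p)$ and $k^-=(2p-40/49)_+$. Solving backwards from $4/7$ over an interval of length $\log2$ gives the sharp identified set
\[
1-\pi\in[50/147,\ 22/49]\approx[0.34,\ 0.45].
\]
Now add a second stratum with the same $\mu$, whose relative survival falls to $2/5$ within $t_0$ at every age. Then \eqref{cure} holds, and the cure fraction of the first stratum is identified among all copulas satisfying A3.

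\section{Discussion and future research}\label{sDisc}

Registry data on age, follow-up time and cause of death can determine the cure fraction and the dependence without any parametric family. The price is the sampling structure \eqref{model}. It is not nested with the model of Delhelle, El Ghouch and Van Keilegom (2026), whose censoring margin is a parametric regression on age at diagnosis. It suits other-cause death, but not dropout triggered by the diagnosis itself.

Coverage is a real limitation for the cohorts with the worst prognosis, for which Theorems \ref{Sharp} and \ref{NoCov} are the alternatives. In the ovarian cancer analysis, the fitted cure fractions at age 63 are $0.73$, $0.46$ and $0.11$ for the three stages. This suggests that distant-stage cohorts may cover the other two stages, but we have not tested this on the data and report no simulations. Limit distributions, bandwidth selection and a formal test of \eqref{test} remain to be developed.

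\section*{References}
{\small\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. \textit{J. R. Stat. Soc. B} 65, 701--710.
\item Adatorwovor, R., Latouche, A. and Fine, J. P. (2022). A parametric approach to relaxing the independence assumption in relative survival analysis. \textit{Int. J. Biostat.}; arXiv:2112.04534.
\item Akhmedov, I. (2026). Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.
\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.
\item Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \textit{Econometrica} 73, 245--261.
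\item Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \textit{Biometrika} 110, 721--738.
\item Delhelle, M., El Ghouch, A. and Van Keilegom, I. (2026). Copula based dependent censoring in cure models with covariates. arXiv:2608.26212.
\item Delhelle, M. and Van Keilegom, I. (2025). Copula based dependent censoring in cure models. \textit{TEST}; arXiv:2403.07963.
\item Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \textit{J. Amer. Statist. Assoc.} 119, 1044--1054.
\item Heagerty, P. J. and Zheng, Y. (2005). Survival model predictive accuracy and ROC curves. \textit{Biometrics} 61, 92--105.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \textit{Biometrika} 76, 325--330.
\item Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2025). Identifiability and estimation of the competing risks model under exclusion restrictions. \textit{Stat. Neerl.}; arXiv:2309.01465.
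\item Keiding, N. (1990). Statistical inference in the Lexis diagram. \textit{Phil. Trans. R. Soc. A} 332, 487--509.
\item Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. \textit{Ann. Statist.} 35, 1576--1607.
\item Laverny, O., Graff\'eo, N. and Giorgi, R. (2025). Non-parametric estimation of net survival under dependence between death causes. arXiv:2502.09273.
\item Lee, S. (2006). Identification of a competing risks model with unknown transformations of latent failure times. \textit{Biometrika} 93, 996--1002.
\item Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. \textit{Econometric Theory} 29, 905--919.
\item Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions. \textit{Proc. Natl. Acad. Sci. USA} 73, 11--13.
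\item Pohar Perme, M., Stare, J. and Est\`eve, J. (2012). On estimation in relative survival. \textit{Biometrics} 68, 113--120.
\item Rivest, L.-P. and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \textit{J. Multivariate Anal.} 79, 138--155.
\item Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.
\item Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
\item Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \textit{Econometrica} 83, 1185--1197.
\item Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. \textit{Biometrika} 77, 169--177.
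\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \textit{Proc. Natl. Acad. Sci. USA} 72, 20--22.
\item Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\item van den Berg, G. J., Bozio, A. and Costa Dias, M. (2020). Policy discontinuity and duration outcomes. \textit{Quant. Econ.} 11, 871--916.
\item Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \textit{Biometrika} 82, 127--138.
\end{list}}

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}

We begin with the identities of Section \ref{sId}. Given $V_2=v$, the rank $V_1$ has the continuous distribution function $K_2(\cdot,v)$. Hence there are no ties, and the substitution $v=w_x(z+c)$ gives the formula for $q$ in \eqref{obs}. Identities \eqref{target} and \eqref{graph} follow from the definitions, and \eqref{ode} follows by differentiating $e^sK(u,e^{-s})$. By A1, both $M_x$ and its inverse preserve null sets.

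The first lemma gives uniqueness without a Lipschitz condition.

\begin{Lemma}\label{Comp}
Let $k$ be a bounded Borel function, nondecreasing in $p$, and let $p$ solve $p'=p-k(p,s)$ on $[s_*,s^*]$. Let $r$ be continuous and $[0,1]$-valued, with
\[
r(s')-r(s)\le\int_s^{s'}[r(\sigma)-k\{r(\sigma),\sigma\}]\,d\sigma\quad\text{for all }s<s'.
\]
If $r(s_*)\le p(s_*)$, then $r\le p$. Consequently, under A3, every solution on a compact interval is one of the curves $p_u$, and is determined by its value at any one point.
\end{Lemma}

\begin{proof}
Suppose that $d=r-p$ is positive at some point, and let $s'$ be the last zero of $d$ before it. Between the two points we have $k(r,\cdot)\ge k(p,\cdot)$, so $d(s)\le\int_{s'}^sd$. Gronwall's lemma gives $d\le0$ there, a contradiction.

Under A3, $u\mapsto p_u(s)$ is a bijection of $[0,1]$ for every $s$. Choose $u$ with $p_u(s_*)=p(s_*)$. The comparison, applied in both directions, gives $p=p_u$. Two different curves $p_u$ never meet, which proves the last claim.
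\end{proof}

\begin{proof}[Proof of Theorem \ref{Ident}]
Let tildes denote a second model with the same observable law. Then $S=\tilde S$ on $\W$ by continuity, and $q=\tilde q$ almost everywhere. For fixed $a$, formula \eqref{obs} and A2--A3 show that $z\mapsto q(a-z|z,x)$ is continuous on the interval $\{z\in[0,a]:a-z<\ell\}$. By Fubini's theorem, for almost all $a$ we therefore have $q(a-z|z,x)=\tilde q(a-z|z,x)$ on the whole of this interval.

Taking $z=a$ gives $\mu_x=\tilde\mu_x$ almost everywhere, and then everywhere by continuity. Thus $R=\tilde R$, and $H=\tilde H$ at all points of almost every level. The values of $R$ at level $s$ form a finite union of intervals, each of which contains $1$. They therefore fill $(\lr(s),1]$. By \eqref{graph} and continuity, $k(\cdot,s)=\tilde k(\cdot,s)$ on $[\lr(s),1]$ for almost all $s$. This proves part a.

By Lemma \ref{Comp}, the unique solution in part b is $p=p_{u(t|z,x)}$, and the formula follows from \eqref{target}. Under \eqref{cover}, part a shows that $p$ also solves $p'=p-\tilde k(p,s)$ between $s_c$ and $s_t$. So does $\tilde p_{\tilde u(t|z,x)}$, and both equal $R(t|z,x)$ at $s_t$. By Lemma \ref{Comp} applied to $\tilde K$, they agree at $s_c$.
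\end{proof}

\begin{proof}[Proof of Corollary \ref{Cure}]
Let $\underline u(s)$ be the minimum of $u(a-z'|z',x')$ over all $x'$ and $z'\in[0,a]$, where $a=M_{x'}^{-1}(s)$. It is continuous in $s$. It is also nonincreasing, because every cohort remains under observation and $u$ is nonincreasing in $t$. We have $\lr(s)=p_{\underline u(s)}(s)$ and $S_T(t|z,x)=p_{u(t|z,x)}(s_0)$. Hence $S_T(t|z,x)\ge\lr(s_0)$ means that $u(t|z,x)\ge\underline u(s_0)$, and this gives \eqref{cover} for all $c$. Under \eqref{cure} this holds for every $t$.
\end{proof}

The next lemma builds a model from any admissible extension of the observed curves. Call a Borel function $\tilde k$ \textit{admissible} if each $\tilde k(\cdot,s)$ is nondecreasing and $L$-Lipschitz on $[0,1]$, with values $0$ and $1$ at the endpoints.

\begin{Lemma}\label{Build}
Let $(S,q)$ come from a law without ties, and let $\mu_x$ satisfy A1. Suppose that $R$ is continuous on $\W$ with values in $(0,1]$ and $R(0|z,x)=1$. Let $\tilde k$ be admissible, with $H=\tilde k(R,s)$ at all points of almost every level $s$. Then $(S,q)$ is generated by a model satisfying A1--A3, with hazards $\mu_x$, whose copula lies in $\mathcal K_L$ and has $k$-function $\tilde k$.
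\end{Lemma}

\begin{proof}
Let $\tilde p_u$ solve $p'=p-\tilde k(p,s)$ with $\tilde p_u(0)=u$. The right-hand side is Lipschitz in $p$, and the constants $0$ and $1$ are solutions. Thus $u\mapsto\tilde p_u(s)$ is an increasing homeomorphism of $[0,1]$, and both it and its inverse are jointly continuous in $s$ and their argument. Put $\tilde K(u,v)=v\,\tilde p_u(-\log v)$. This function is grounded and has uniform margins. Moreover
\[
\partial_v\tilde K(u,e^{-s})=\tilde k\{\tilde p_u(s),s\},
\]
which is a continuous distribution function in $u$. So $\tilde K$ is a copula in $\mathcal K_L$, with $k$-function $\tilde k$.

Define $\tilde u(t|z,x)$ by $\tilde p_{\tilde u(t|z,x)}(s_t)=R(t|z,x)$. It is positive and continuous, and equals $1$ at $t=0$. To see that it is nonincreasing, fix a cohort and let $Q(t)=\Pp(T\le t,T<C|z,x)$. With $s=s_t$, we have $dS=-dQ-q\,dt$, $R=e^{s-s_0}S$ and $q\,dt=e^{s_0-s}H\,ds$. Therefore
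\[
dR=\{R-\tilde k(R,s)\}\,ds-e^{s-s_0}\,dQ .
\]
Since $dQ\ge0$, Lemma \ref{Comp} gives $R(t'|z,x)\le\tilde p_{\tilde u(t|z,x)}(s_{t'})$ for $t'>t$. This means that $\tilde u(t'|z,x)\le\tilde u(t|z,x)$. The model $(\tilde K,\tilde u,w)$ has the given $R$ and, almost everywhere, the given $H$. It therefore has the given $(S,q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Sharp}]
(a) Suppose that a model generates $(S,q)$. As in the proof of Theorem \ref{Ident}, its hazards are $q(0|\cdot,x)$, and $\mathcal P_s$ lies on the graph of $k(\cdot,s)$ for almost all $s$. This gives $R\le1$ and \eqref{test}.

Conversely, put
\[
\tilde k(p,s)=\inf\{y+L(p-r)_+:(r,y)\in\mathcal P_s\},
\]
and put $\tilde k(p,s)=p$ on a Borel null set containing the levels at which \eqref{test} fails. By continuity the infimum may be restricted to rational durations, so $\tilde k$ is Borel. It is nondecreasing and $L$-Lipschitz in $p$. By \eqref{test} its graph contains $\mathcal P_s$, including $(0,0)$ and $(1,1)$. Lemma \ref{Build} applies.

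(b) The function $\lr$ is Borel for the same reason. The functions $k^\pm$ are admissible and equal $k$ on $[\lr(s),1]$. Every admissible function with this property lies between $k^-$ and $k^+$. By Theorem \ref{Ident}, this applies, at almost every level, to the $k$-function of any equivalent model with copula in $\mathcal K_L$.

Let $p_1,p_2$ be solutions for admissible functions $k_1,k_2$, with $p_1(s_t)=p_2(s_t)$. Their difference $d=p_1-p_2$ solves $d'=\alpha d-(k_1-k_2)(p_2,\cdot)$ for a measurable $\alpha$ with values in $[1-L,1]$. Hence
\begin{equation}\label{diff}
p_1(s)-p_2(s)=\int_s^{s_t}(k_1-k_2)\{p_2(\sigma),\sigma\}\,\exp\Big(-\int_s^\sigma\alpha\Big)\,d\sigma .
\end{equation}
It follows that every equivalent model gives a value between $p^-(s_c)$ and $p^+(s_c)$. By Lemma \ref{Build}, each function $\gamma k^++(1-\gamma)k^-$ with $\gamma\in[0,1]$ defines an equivalent model. By \eqref{diff} the resulting value is continuous in $\gamma$, so the whole interval is attained. For the length, apply \eqref{diff} with $k_2=k$ and $k_1=k^\pm$, and use $k^+-k^-\le L(\lr-p)_+$.

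(c) Sufficiency has been proved. For necessity, form $k^+$ with $L+1$ in place of $L$. Since the density is positive, $k(\cdot,s)$ is strictly increasing for almost all $s$. Also $k(p,s)<(L+1)p$ for $p>0$. Hence $k^+(p,s)>k(p,s)$ whenever $0<p<\lr(s)$. If \eqref{cover} fails, then \eqref{diff} with $k_1=k^+$ and $k_2=k$ shows that the equivalent model built from $k^+$ gives a different value.

Finally, suppose that $0<1-\pi(z,x)<\lr(s_0)$, and let $u_\infty=\lim_{t\to\infty}u(t|z,x)>0$. By continuity of $\underline u$, we have $p_{u_\infty}<\lr$ on some interval $[s_0,s_0+\delta]$. Let $\bar p$ be the solution for $k^+$ that equals $p_{u_\infty}$ at $s_0+\delta$. By \eqref{diff}, $\bar p(s_0)>1-\pi(z,x)$. For any $t$ with $s_t\ge s_0+\delta$, the solution $p^+$ of part b satisfies
\[
p^+(s_0+\delta)\ge p_{u(t|z,x)}(s_0+\delta)\ge\bar p(s_0+\delta).
\]
Solutions for $k^+$ do not cross, so $p^+(s_0)\ge\bar p(s_0)$. Letting $t\to\infty$, the equivalent model has a cure fraction of at least $\bar p(s_0)$.
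\end{proof}

\begin{proof}[Proof of Theorem \ref{NoCov}]
(a) On the open square we have $\partial_uK>0$. By the analytic implicit function theorem, $k$ has a version that is analytic on $(0,1)\times(0,\infty)$, and so has $\tilde k$. Since $R<1$ somewhere, $\lr$ is bounded away from $1$ on an interval. By Theorem \ref{Ident}, $k=\tilde k$ on a set of positive measure, and hence everywhere. The curves $p_u$ and $\tilde p_u$ then solve the same equation and both start at $u$. Lemma \ref{Comp} gives $K=\tilde K$, and \eqref{obs} gives $u=\tilde u$.

(b) Here $q=\mu_x(z+t)S_C\,\varphi'(S_C)/\varphi'(S)$, which is continuous in $t$. For almost all $z$, the two models therefore have the same $S$ and $q$ at every $t$. Taking $t=0$ identifies $\mu_x$, and so $S_C$. For such a $z$, the ratio $\chi=\tilde\varphi'/\varphi'$ satisfies $\chi\{S(t)\}=\chi\{S_C(t)\}$.

We now iterate towards the origin, as Tedesco (2026) does for two groups. We have $S<S_C<1$ for $t>0$. Given $t_1>0$, we can thus choose $t_{j+1}\in(0,t_j)$ with $S(t_{j+1})=S_C(t_j)$. The limit of the $t_j$ satisfies $S=S_C$, so it is $0$. Hence $\chi\{S(t_1)\}=\chi(1)$, and $\tilde\varphi=\chi(1)\varphi$ on the range of $S$. This range contains $S_T(t)$ and $S_C(t)$. Thus $\tilde\varphi(\tilde S_T)=\tilde\varphi(S)-\tilde\varphi(S_C)=\tilde\varphi(S_T)$, and $\tilde S_T=S_T$.
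\end{proof}

We turn to estimation. Put $\epsilon=h^\beta=(nh)^{-1/2}$, so that $\epsilon\le h$. Write $\|\cdot\|_j$ for the $L^j(\Pp)$ norm, and $\lesssim$ for inequality up to a constant that is uniform over $\mathcal M$, for large $n$. The last lemma controls errors at a data-dependent location without a logarithmic loss.

\begin{Lemma}\label{Loc}
Let $\zeta$ be a fixed point of a compact interval $J$. Let $e\ge0$ be a measurable random function on $\mathbb R$ with $\sup_z\|e(z)\|_4\lesssim\epsilon$. There is a random variable $\eta$, depending only on $e$ and $\zeta$, with $\|\eta\|_2\lesssim\epsilon$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\phi(z)-\phi(z')\ge m_1(z'-z)$ for $z<z'$ in $J$, and that $|\hat\phi-\phi|\le e$ on $J$. For any $y$, the point $\hat\zeta=\min J+|\{z\in J:\hat\phi(z)>y\}|$ satisfies $|\hat\zeta-\zeta|\le4|y-\phi(\zeta)|/m_1+\eta$.
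\item $h^{-1}\int_z^{z+h}e\le|z-\zeta|+\eta$ for all $z$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We have $\zeta=\min J+|\{z\in J:\phi(z)>\phi(\zeta)\}|$. The indicators of $\hat\phi(z)>y$ and $\phi(z)>\phi(\zeta)$ differ only if $m_1|z-\zeta|\le e(z)+|y-\phi(\zeta)|$. The claim therefore holds with $\eta_1=|\{z:m_1|z-\zeta|\le2e(z)\}|$. By the inequalities of Minkowski and Markov,
\[
\|\eta_1\|_2\le\int\Pp\{2e(z)\ge m_1|z-\zeta|\}^{1/2}dz\lesssim\int\min\{1,\epsilon^2/(z-\zeta)^2\}\,dz\lesssim\epsilon .
\]
(ii) For integers $j$, let $e_j=h^{-1}\int_{\zeta+jh}^{\zeta+(j+2)h}e$, so that $\|e_j\|_4\lesssim\epsilon$. If $z\in[\zeta+jh,\zeta+(j+1)h)$, the left-hand side is at most $e_j$, and $|z-\zeta|\ge(|j|-1)_+h$. The claim therefore holds with $\eta_2=\sup_j\{e_j-(|j|-1)_+h\}_+$, and
\[
\E\eta_2^2\le\sum_{|j|\le1}\E e_j^2+\sum_{|j|\ge2}\frac{\E e_j^4}{(|j|-1)^2h^2}\lesssim\epsilon^2+\frac{\epsilon^4}{h^2}\lesssim\epsilon^2 .
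\]
Take $\eta=\eta_1+\eta_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Rate}(a)]
\textit{Step 1: the first two samples.} The time $A$ is censored by the independent variable $\min(T,C,\omega-Z)$. Its survival function $\bar F$ satisfies $\bar F(\bar t)\ge m_1^2(\bar z-\bar t)$. Bitouz\'e et al. (1999) prove that, for an absolute constant $m_0$ and all $y>0$,
\[
\Pp\{\sqrt n\,\|\bar F\cdot(\hat G-G)\|_\infty>y\}\le2.5\,e^{-2y^2+m_0y}.
\]
Hence $\|\hat G(t)-G(t)\|_4\lesssim n^{-1/2}$ for $t\le\bar t$.

The kernel averages in $\hat g$ and $\hat S$ have bias $O(h^\beta)$ by A4. Their summands are $O(1/h)$ and are nonzero with probability $O(h)$, so their fourth central moments are $O\{(nh)^{-2}\}$. The denominators are bounded below. Thus $\hat g$, $\hat S$, $\log\hat S$ and $\hat\rho$ have $L^4$ error $\lesssim\epsilon$, uniformly over the points $(t,z)\in\mathcal D$ with $z+t+h\le\bar z$.

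Given the first sample, the same moment bound applies to $\hat M_x(z)$ for $z\le\bar z-2h$. Its conditional mean is
\[
\int_0^z\!\!\int_0^h\kappa_h(t)\,q(t|z',x)\,\frac{g_x(t,z')}{\hat g_x(t,z')}\,dt\,dz' .
\]
Replacing the ratio by $1$ costs $O(\epsilon)$ in $L^4$, by Minkowski's inequality. What remains is $M_x(z)+O(h^\beta)$, because $q(0|\cdot,x)=\mu_x$. So $\hat M$ and $\hat B$ also have $L^4$ error $\lesssim\epsilon$. Lemma \ref{Loc}(i), with $\phi=-M_{x_1}$, gives $\|\hat a_j-a_j\|_2\lesssim\epsilon$.

\textit{Step 2: a martingale in reverse age.} Away from $E=0$, the pair $(Z,E)$ has density $\rho(z,a)\lambda(z,a)$. Let $F$ be the distribution function of $E$, and $F_n$ its empirical version in the third sample. By A4, $F\ge m_1^3d_2^2/2$ on $I$.

Let $a$ decrease from $\bar a$, and consider the filtration generated by the first two samples and by the pairs $(Z_i,E_i)$ with $E_i\ge a$. In this filtration the point process of these pairs has compensator $nF_n(a)F(a)^{-1}\rho(z,a)\lambda(z,a)\,dz\,da$. The process $\hat\zeta(a)$ is predictable, since it uses only the points with $E_i>a$. Therefore
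\[
\hat b(a)=\hat b(\hat a_1)-\int_a^{\hat a_1}\Gamma(a')\,da'-\xi(a),\qquad
\Gamma(a)=\frac{F_n(a)}{F(a)}\int\kappa_h\{z-\hat\zeta(a)\}\,\lambda(z,a)\frac{\rho(z,a)}{\hat\rho(z,a)}\,dz,
\]
where $\xi$ is a martingale with $\xi(\hat a_1)=0$. Its predictable variation is $\lesssim n^{-1}\int\kappa_h^2\lesssim\epsilon^2$. Doob's inequality gives $\|\sup|\xi|\|_2\lesssim\epsilon$.

\textit{Step 3: stability.} For large $n$, the function $\lambda(\cdot,a)$ is bounded, Lipschitz and $\beta$-H\"older on $[a-d_2,a-d_1+h]$. By \eqref{b}, for almost all $a\in[\underline a,\hat a_1]$,
\[
|\Gamma(a)-b'(a)|\lesssim|F_n(a)-F(a)|+\frac1h\int_{\hat\zeta(a)}^{\hat\zeta(a)+h}|\hat\rho-\rho|(z,a)\,dz+h^\beta+|\hat\zeta(a)-\zeta(a)| .
\]
Apply both parts of Lemma \ref{Loc} with $\phi=B(\cdot,a)$ and $y=\hat b(a)$. Take $e=|\hat B-B|+|\hat\rho-\rho|$ on $[a-d_2,a-d_1+h]$, and $e=0$ elsewhere. This gives
\[
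|\Gamma(a)-b'(a)|\lesssim|\hat b(a)-b(a)|+\eta(a),\qquad\sup_{a\in I}\|\eta(a)\|_2\lesssim\epsilon .
\]
Gronwall's lemma, applied to each sample path, yields
\[
\sup_{a\in[\underline a,\hat a_1]}|\hat b(a)-b(a)|\lesssim|\hat b(\hat a_1)-b(a_1)|+|b(a_1)-b(\hat a_1)|+\sup|\xi|+\int_I\eta .
\]
The function $b$ is Lipschitz on $I$. By \eqref{b} and Steps 1 and 2, each term on the right has $L^2$ norm $\lesssim\epsilon$. Hence $\|\hat b(\hat a_0)-b(a_0)\|_2\lesssim\epsilon$. The result follows from \eqref{b}, because $y\mapsto\min(1,e^y)$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Rate}(b)]
Start from the model in the statement, in which $\theta=u_0$. We have $u_0<1$, because the cohorts just after $\zeta(a)$ in $J_a$ have a strictly larger value of $u$. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le\psi(0)=1$. For a small $\gamma>0$, put $\delta(z)=\gamma h^\beta\psi\{(z-z_0)/h\}$. In stratum $x_0$, replace $u$ by $u^{1+\delta(z)}$, and change nothing else.

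In that stratum $S$ and $q$ are multiplied by $u^{\delta(z)}$. On $\mathcal D$, the function $u=S/S_C$ is $\beta$-H\"older and bounded below, so $u^{\delta(z)}-1$ has H\"older norm $O(\gamma)$. The ages $a_0,a_1$ do not move. The functions $b$ and $B$ move by $O(\gamma h^\beta)$, and the change in $B(\cdot,a)$ has Lipschitz constant $O(\gamma)$. For small $\gamma$ the new model thus lies in $\mathcal M$. Its target $u_0^{1+\gamma h^\beta}$ differs from $u_0$ by an amount of order $h^\beta$.

The new model is obtained from the old one by giving $V_1$ the distribution function $v^{1+\delta(z)}$. Given $(z,x_0)$, the Kullback--Leibler divergence between the two laws of $(T,C)$ is therefore at most $\delta(z)-\log\{1+\delta(z)\}\le\delta(z)^2/2$. For the whole sample it is $O(nh^{2\beta+1})=O(1)$. The two-point bound (Tsybakov, 2009, Theorem 2.2) states that a bounded divergence keeps the maximal error probability of every test bounded away from zero. Every estimator therefore has maximal risk of order at least $h^{2\beta}$.
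\end{proof}

\end{document}
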